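# Quaternion Non-negative Matrix Factorization versus NMF of Polarizer Images: ranks, threshold and exponential gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaternion non-negative matrix factorization (QNMF) is motivated by the fact that Stokes parameters take both signs. The images recorded behind polarizers are non-negative, however, and can be factorized jointly by ordinary NMF. This article asks whether the two approaches need comparable numbers of sources. The answer has a sharp threshold. If the degree of polarization is multiplied by $\lambda\le1/3$, any NMF of the six standard polarizer images yields a QNMF with the same activations. For every $\lambda>1/3$, there are data whose polarizer images, for all polarizers at once, have an NMF with $r$ terms, while the depolarized data require $2^{r/(\log r)^{O(1)}}$ QNMF sources. This nearly matches a general upper bound of $2^r$ and survives a small constant relative error. A gap exponential in $r^{1/2-o(1)}$ persists when the data are arbitrarily weakly polarized. The same dichotomy holds for every Mueller map: the conversion is free if the map is entanglement breaking, and nearly exponential in the worst case otherwise.

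## I. Introduction

Polarization is measured through intensities. A polarimeter places several polarizers in front of a detector, records a non-negative image for each, and obtains the Stokes parameters from sums and differences of these images.

To unmix such data, Flamant, Miron and Brie [1] introduced quaternion non-negative matrix factorization (QNMF), in which each source has an admissible Stokes vector at each wavelength. Separable variants and further algorithms followed [2], [3]. The authors of [1] point out that stacking the Stokes parameters does not produce an NMF problem, since three of them are signed. They also ask what becomes of the non-negative rank [4] in their setting.

The first remark leaves open an obvious alternative, which is to stack the *recorded images*. These are non-negative, determine the Stokes parameters, and obey the same linear mixing model. This suggests the question studied here.

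> If the images behind all polarizers can be explained by $r$ common activation maps, how many polarized sources are needed to explain the data?

The two problems differ because NMF lets each term respond arbitrarily to each polarizer, whereas a physical source obeys Malus's law.

The closest earlier results concern extended formulations. For a single wavelength, QNMF is a nested polytope problem, like the restricted non-negative rank of Gillis and Glineur [5]. The small lifts of regular polygons [6], [7] then give an exponential gap between the two problems. That gap disappears under any fixed amount of depolarization (Section III-B). Exponential gaps between rank and non-negative rank [8], [9] do not settle the question either, because both problems reduce to NMF for unpolarized data. Finally, quantum information theory describes the maps that can be simulated by measuring a state and preparing a new one [10], [11]; see [12] for general cones. This concerns linear conversions. It does not exclude a QNMF with somewhat more activation maps that depend non-linearly on the original ones.

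Our answer comes in three parts. First, we give conditions under which an NMF of polarizer images converts into a QNMF at no cost, and show that the cost is never more than exponential. Second, and this is the main result, we show that the cost can be nearly exponential as soon as the linear conversion fails. This holds even with depolarization, approximation error, or weak polarization of the data. Third, we show that the cost after depolarization is polynomial when the intensity has rank one.

Section II fixes notation. Section III defines the two ranks, and Section IV states the main results. Section V constructs the data matrices behind the lower bound, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

Section II-A recalls the quaternion description of polarized light, and Section II-B introduces the maps acting on it.

### A. Non-negative quaternions and polarizers

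We identify the quaternions $\mathbb H$ with $\mathbb R^4$, with inner product $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. As in [1], a Stokes vector is written $x=S_0+\boldsymbol iS_3+\boldsymbol jS_1+\boldsymbol kS_2$. The admissible ones form the self-dual cone
$$\mathbb H_{\mathcal S}=\{x\in\mathbb H:\ |\operatorname{Im}x|\le\operatorname{Re}x\}.$$
The intensity of $x$ is $\operatorname{Re}x$, and its degree of polarization is $|\operatorname{Im}x|/\operatorname{Re}x$.

The extreme rays of $\mathbb H_{\mathcal S}$ are spanned by the quaternions $1+\boldsymbol\mu$, with $\boldsymbol\mu$ a pure unit quaternion. An ideal polarizer of axis $\boldsymbol\mu$ transmits the intensity $\frac12\langle1+\boldsymbol\mu,x\rangle$. By self-duality, every linear measurement that is non-negative on $\mathbb H_{\mathcal S}$ has the form $\langle a,\cdot\rangle$ with $a\in\mathbb H_{\mathcal S}$. Maps defined on $\mathbb H$ are applied to matrices entrywise.

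### B. Mueller maps and separability

By a *Mueller map* we mean any real-linear $\mathcal A:\mathbb H\to\mathbb H$ with $\mathcal A(\mathbb H_{\mathcal S})\subseteq\mathbb H_{\mathcal S}$. The main example is the depolarizer
$$\mathcal D_\lambda x=\operatorname{Re}x+\lambda\operatorname{Im}x,\qquad 0\le\lambda\le1,$$
which is self-adjoint. We call $\mathcal A$ *separable*, or *entanglement breaking* [10], if it is a finite sum
$$\mathcal Ax=\sum_j\langle a_j,x\rangle\,b_j,\qquad a_j,b_j\in\mathbb H_{\mathcal S}.\tag{1}$$
Separable maps form a closed convex cone. Indeed, this cone is generated by the compact set of maps $\langle a,\cdot\rangle b$ with $\operatorname{Re}a=\operatorname{Re}b=1$, which lies in the hyperplane $\operatorname{Re}\mathcal A(1)=1$.

Suppose that $\mathcal A$ fixes $1$ and multiplies the imaginary units $\boldsymbol e_1,\boldsymbol e_2,\boldsymbol e_3$ by $\lambda_1,\lambda_2,\lambda_3\in[0,1]$. It is known [11] that
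$$\mathcal A\text{ is separable}\iff\lambda_1+\lambda_2+\lambda_3\le1.\tag{2}$$
Sufficiency follows from
$$\mathcal Ax=\Big(1-\sum_l\lambda_l\Big)\operatorname{Re}x+\sum_{l,\pm}\frac{\lambda_l}2\langle1\pm\boldsymbol e_l,x\rangle(1\pm\boldsymbol e_l).\tag{3}$$
Conversely, under (1) the trace of $x\mapsto\overline{\mathcal Ax}$ is $1-\sum_l\lambda_l=\sum_j\langle a_j,\bar b_j\rangle\ge0$.

## III. Factorization of Polarizer Images

### A. Definition

Let $\mathbf X\in\mathbb H_{\mathcal S}^{M\times N}$, with rows indexed by wavelengths and columns by pixels.

**Definition 1.** The *quaternion non-negative rank* $\operatorname{rank}_{\rm Q}\mathbf X$ is the least $P$ for which $\mathbf X=\mathbf W\mathbf H$ with $\mathbf W\in\mathbb H_{\mathcal S}^{M\times P}$ and $\mathbf H\in\mathbb R_+^{P\times N}$.

**Definition 2.** A matrix $\mathbf H\in\mathbb R_+^{P\times N}$ gives a *polarizer factorization* of $\mathbf X$ if, for every $a\in\mathbb H_{\mathcal S}$,
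$$\langle a,\mathbf X\rangle=\mathbf V_a\mathbf H\quad\text{for some }\mathbf V_a\in\mathbb R_+^{M\times P}.\tag{4}$$
The *polarizer rank* $\operatorname{rank}_{\rm pol}\mathbf X$ is the least such $P$.

It suffices to check (4) for $a=1+\boldsymbol\mu$. Thus $\operatorname{rank}_{\rm pol}\mathbf X$ is the non-negative rank of the stack of all polarizer images. It bounds from above the non-negative rank of the stack recorded by any particular polarimeter.

### B. Relation with QNMF

A QNMF gives (4) with $\mathbf V_a=\langle a,\mathbf W\rangle$, which is linear in $a$. Definition 2 drops this linearity.

**Proposition 1.** *For every $\mathbf X$,*
$$\operatorname{rank}_{\rm pol}\mathbf X\le\operatorname{rank}_{\rm Q}\mathbf X\le2^{\operatorname{rank}_{\rm pol}\mathbf X}.\tag{5}$$
*If $\mathbf H$ gives a polarizer factorization and has full row rank, then $\mathbf X$ has a QNMF with activation matrix $\mathbf H$.*

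*Proof.* Assume (4). Since $\mathbb H_{\mathcal S}$ spans $\mathbb H$, we have $\mathbf X=\mathbf W\mathbf H$ for some quaternion matrix $\mathbf W$. Let $\mathcal C$ be the intersection of the column space of $\mathbf H$ with $\mathbb R_+^P$. For $\mathbf h\in\mathcal C$ and $a\in\mathbb H_{\mathcal S}$ we have $\langle a,\mathbf W\mathbf h\rangle=\mathbf V_a\mathbf h\ge0$, so $\mathbf W\mathbf h\in\mathbb H_{\mathcal S}^M$.

Let the columns of $\mathbf E$ generate the extreme rays of $\mathcal C$, and write $\mathbf H=\mathbf E\mathbf H'$ with $\mathbf H'\ge0$. Then $\mathbf X=(\mathbf W\mathbf E)\mathbf H'$ is a QNMF. An extreme ray of $\mathcal C$ is determined by its support, so there are at most $2^P$ of them. If $\mathbf H$ has full row rank, then $\mathcal C=\mathbb R_+^P$ and we can take $\mathbf E=\mathbf I$. ∎

The two ranks can differ. Take one wavelength and the eight pixels $x=1+3^{-1/2}\sum_ls_l\boldsymbol e_l$ with $s_l=\pm1$. They span distinct extreme rays, so $\operatorname{rank}_{\rm Q}=8$. On the other hand,
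$$\langle1+\boldsymbol\mu,x\rangle=\Big(1-\frac{\sum_l|\mu_l|}{\sqrt3}\Big)+\sum_l\frac{|\mu_l|+\mu_ls_l}{\sqrt3}$$
is a non-negative combination of the six indicators of the events $s_l=\pm1$. Hence $\operatorname{rank}_{\rm pol}\le6$. With a regular $N$-gon in place of the cube, the two ranks are $N$ and $O(\log N)$ [6], [7].

These examples are fragile. For $\lambda<1$, a fixed polytope fits between the balls of radii $\lambda$ and $1$. Using its vertices as sources, one wavelength at a time, gives $\operatorname{rank}_{\rm Q}\mathcal D_\lambda\mathbf X=O_\lambda(M)$ for every $\mathbf X$. One might therefore expect some depolarization to reconcile the two ranks in general. The next section determines how much is needed.

## IV. The Number of Polarized Sources

We compare $\operatorname{rank}_{\rm Q}\mathcal A\mathbf X$ with $\operatorname{rank}_{\rm pol}\mathbf X$ for a fixed Mueller map $\mathcal A$. Section IV-A treats separable maps, Section IV-B all other maps, and Section IV-C data with rank-one intensity.

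### A. Separable case

**Proposition 2.** *Let $\mathcal A$ be given by (1), and let $\langle a_j,\mathbf X\rangle=\mathbf V_j\mathbf H$ be a joint NMF of the corresponding images. Then $\mathcal A\mathbf X=(\sum_jb_j\mathbf V_j)\mathbf H$ is a QNMF. In particular, $\operatorname{rank}_{\rm Q}\mathcal A\mathbf X\le\operatorname{rank}_{\rm pol}\mathbf X$.*

*Proof.* Substitute the NMF into (1). The entries of $\sum_jb_j\mathbf V_j$ are non-negative combinations of the $b_j$. ∎

By (3), the six polarizers of axes $\pm\boldsymbol i,\pm\boldsymbol j,\pm\boldsymbol k$ suffice for $\mathcal D_\lambda$ when $\lambda\le1/3$.

### B. General case: an exponential gap

Outside the separable case, the upper bound in (5) is essentially the best possible.

**Theorem 1.** *Let $\mathcal A$ be a Mueller map that is not separable.*

*(i) There are $C,\varepsilon>0$ such that, for every sufficiently large $r$, some matrix $\mathbf X$ with non-zero entries in $\mathbb H_{\mathcal S}$ satisfies $\operatorname{rank}_{\rm pol}\mathbf X\le r$ and*
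$$\operatorname{rank}_{\rm Q}\mathbf Z\ge2^{\,r/(\log r)^C}$$
*for every matrix $\mathbf Z$ with entries in $\mathbb H_{\mathcal S}$ such that*
$$|Z_{mn}-\mathcal AX_{mn}|\le\varepsilon\operatorname{Re}X_{mn}\quad\text{for all }m,n.\tag{6}$$

*(ii) Let $\Phi_0\in(0,1]$. One can require in addition that all entries of $\mathbf X$ have degree of polarization at most $\Phi_0$, if the lower bound is replaced by $2^{\sqrt r/(\log r)^C}$. The constants may then depend on $\Phi_0$.*

*Proof.* See Section V and Appendices A and B. ∎

Combining this with (2) and Propositions 1 and 2 gives the threshold.

**Corollary 1.** *Let $Q_\lambda(r)$ be the maximum of $\operatorname{rank}_{\rm Q}\mathcal D_\lambda\mathbf X$ over all $\mathbf X$ with $\operatorname{rank}_{\rm pol}\mathbf X\le r$. Then*
$$Q_\lambda(r)=r\quad\text{if }\lambda\le\tfrac13,\qquad\quad 2^{\,r/(\log r)^{O(1)}}\le Q_\lambda(r)\le2^r\quad\text{if }\lambda>\tfrac13.$$

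The value $r$ is attained by the real identity matrix. For linear polarimetry, where $S_3$ is discarded and $S_1,S_2$ are multiplied by $\lambda$, (2) places the threshold at $1/2$.

Part (ii) is of interest already when $\mathcal A$ is the identity. Data that are nowhere more than one percent polarized can require superpolynomially more QNMF sources than the NMF of any stack of polarizer images has terms. The Stokes constraint on the sources therefore matters even when the data lie deep inside the cone.

### C. Rank-one intensity

The gap in Corollary 1 for $\lambda<1$ needs variation in intensity as well as in polarization.

**Proposition 3.** *For every $\lambda<1$ there is an integer $s$ such that $\operatorname{rank}_{\rm Q}\mathcal D_\lambda\mathbf X\le(\operatorname{rank}_{\rm pol}\mathbf X)^s$ whenever $\operatorname{Re}\mathbf X$ has rank one.*

*Proof.* See Appendix C. ∎

## V. Construction of the Data

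Each entry of the data matrix will be a sum of local quaternion contributions over the vertices of a graph. For each polarizer separately, a conservation law will make all contributions non-negative. Section V-A defines the contributions and Section V-B the matrix.

### A. Charges

**Lemma 1.** *Let $0<\theta<1$. There are non-zero $a_1,\dots,a_F\in\mathbb H_{\mathcal S}$ with integer coordinates and real sum, quaternions $g_1,\dots,g_F$, and distinct non-zero vectors $c_1,\dots,c_F\in\mathbb Z^R$ such that:*

*(a) $\mathcal D_\theta(\mathbb H_{\mathcal S})\subseteq\operatorname{cone}(a_1,\dots,a_F)$;*

*(b) $\sum_i\langle a_i,x\rangle g_i=\mathcal D_\theta x$ for all $x\in\mathbb H$;*

*(c) for $t\in\mathbb R^F$, $\sum_it_ic_i=0$ if and only if $t=(\langle a_i,x\rangle)_i$ for some $x\in\mathbb H$.*

*Proof.* In the space of pure quaternions, choose a rational polytope that is symmetric about $0$ and lies between the balls of radii $\theta$ and $1$. Add $1$ to each vertex, clear a common denominator, and list each result three times. This defines the $a_i$ and gives (a).

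The map $x\mapsto(\langle a_i,x\rangle)_i$ is injective. A left inverse followed by $\mathcal D_\theta$ gives (b). The image of the map is a rational subspace, hence the kernel of an integer matrix. The columns $c_i$ of that matrix satisfy (c). Every non-zero vector in the kernel has at least three non-zero coordinates, so the $c_i$ are non-zero and distinct. ∎

We call the $c_i$ *charges*. Note that $\operatorname{Re}a_i\ge1$. Define $g:\mathbb Z^R\to\mathbb H$ by $g(c_i)=g_i$, and by $g(c)=L\|c\|_2$ for all other $c$, where $L$ is a positive real constant. In particular $g(0)=0$.

**Lemma 2.** *If $L$ is large enough, then for every $a\in\mathbb H_{\mathcal S}$ there is $\psi_a\in\mathbb R^R$ with*
$$\langle a,g(c)\rangle+\psi_a\cdot c\ge0\qquad\text{for all }c\in\mathbb Z^R.\tag{7}$$

*Proof.* We may assume $\operatorname{Re}a=1$. By (a), $\mathcal D_\theta a=\sum_iy_ia_i$ with $y_i\ge0$, and taking real parts gives $\sum_iy_i\le1$. By (b), for every $x$,
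$$\sum_i\langle a_i,x\rangle\big(y_i-\langle a,g_i\rangle\big)=\langle\mathcal D_\theta a,x\rangle-\langle a,\mathcal D_\theta x\rangle=0.$$
By (c), the system $\psi_a\cdot c_i=y_i-\langle a,g_i\rangle$, $1\le i\le F$, is therefore solvable. Its right-hand side is bounded independently of $a$, and so is its least-norm solution. Take $L$ to be such a bound. The left side of (7) then equals $y_i$ for $c=c_i$, and is at least $(L-\|\psi_a\|_2)\|c\|_2\ge0$ otherwise. ∎

### B. The data matrix

Let $\Gamma_d$ be the graph with vertices $(v,i)$, where $v\in\{0,1\}^d$ and $1\le i\le d$. A *cube edge* joins $(v,i)$ to $(v',i)$ when $v$ and $v'$ differ exactly in coordinate $i$. A *fibre edge* joins $(v,i)$ to $(v,i+1)$. Thus $\Gamma_d$ is the $d$-cube with each vertex replaced by a path, called its fibre, and all degrees are at most $3$.

Orient the edges arbitrarily. A *flow* $z$ assigns a vector of $\mathbb Z^R$ to each edge. Its divergence $\operatorname{div}z(w)$ at a vertex $w$ is the outflow minus the inflow, so $\sum_w\operatorname{div}z(w)=0$. Put
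$$G(z)=\sum_wg(\operatorname{div}z(w)).$$

Let $q=4d^5+1$, and identify $\mathbb Z_q$ with the integers in $[-2d^5,2d^5]$. Call a flow *admissible* if all its coordinates lie in this interval. We index the matrix as follows.

- A row index $m$ is a choice of $(\alpha_e,\beta_e)\in\mathbb Z_q^R\times\mathbb Z_q^R$ for every edge $e$.
- A column index $n$ is a choice of $(\gamma_e,\delta_e)\in\mathbb Z_q^R\times\mathbb Z_q$ for every edge $e$.

Together they define an admissible flow and a matrix entry:
$$z_{mn}(e)=\alpha_e+\gamma_e+\delta_e\beta_e\pmod q,\qquad G_{mn}=G(z_{mn}).\tag{8}$$
Finally, we add an unpolarized background depending on an integer $\kappa\ge1$:
$$X_{mn}=G_{mn}+\eta_\kappa(\operatorname{Re}G_{mn}),\qquad
\eta_\kappa(t)=\begin{cases}1&\text{in case (i)},\\ (\kappa+t^2/\kappa)/\Phi_0&\text{in case (ii)}.\end{cases}\tag{9}$$

**Proposition 4.** *Let $r_d=d\,2^dq^{3(R+1)}$. The entries of $\mathbf X$ are non-zero and lie in $\mathbb H_{\mathcal S}$. In case (i), $\operatorname{rank}_{\rm pol}\mathbf X\le r_d$. In case (ii), $\operatorname{rank}_{\rm pol}\mathbf X\le r_d^2$ and all degrees of polarization are at most $\Phi_0$.*

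*Proof.* Since divergences sum to zero, for $a\in\mathbb H_{\mathcal S}$ we have
$$\langle a,G_{mn}\rangle=\sum_w\Big[\langle a,g(\operatorname{div}z_{mn}(w))\rangle+\psi_a\cdot\operatorname{div}z_{mn}(w)\Big].$$
Each bracket is non-negative by (7), so $G_{mn}\in\mathbb H_{\mathcal S}$. The bracket at $w$ depends on $n$ only through the pairs $(\gamma_e,\delta_e)$ on the edges at $w$. Give $\mathbf H$ one row for each vertex $w$ and each value of these pairs, namely the indicator of the columns taking that value. Then $\mathbf H$ has at most $r_d$ rows and gives a polarizer factorization of $\mathbf G$.

The rows belonging to one vertex sum to the all-ones row, which settles case (i). In case (ii), use the entrywise products of pairs of rows of $\mathbf H$. These include the rows of $\mathbf H$, and they factorize the entrywise square of $\operatorname{Re}\mathbf G=\langle1,\mathbf G\rangle$. Moreover $\eta_\kappa(t)\ge t/\Phi_0$, so $|\operatorname{Im}X_{mn}|\le\operatorname{Re}G_{mn}\le\Phi_0\operatorname{Re}X_{mn}$. ∎

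The lower bound proceeds as follows. We encode an integer Stokes vector $x$ by a random flow carrying $\langle a_i,x\rangle$ charges $c_i$ at random places. Appendix A shows that the average of any matrix of moderate non-negative rank over this encoding is almost increasing in $x$. A small QNMF would then express a slightly depolarized version of $\mathcal A$ through increasing functions. Appendix B averages these into linear functions, which forces separability.

Planting divergences along disjoint paths, and hiding the flow by a map such as (8), is adapted from work on parity constraints by Göös and Pitassi [13] and by Göös, Jain and Watson [9]. Here integer charges encode the Stokes cone. The conclusion is also of a different kind, since every polarizer image has small non-negative rank by Proposition 4.

## VI. Conclusion

QNMF and NMF of polarizer images are equivalent when the activations are linearly independent. In general, the second converts into the first at no cost after an entanglement-breaking map. After any other Mueller map, the worst-case cost is nearly exponential. For isotropic depolarization the transition occurs at $1/3$.

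These are worst-case statements. The matrices are exponentially large, as they must be, and the proof gives no numerical value for $\varepsilon$. We do not know whether the logarithmic factors in Theorem 1, or the square root in part (ii), can be removed. The best exponent in Proposition 3 also remains to be found.

## Appendix A. Monotonicity of Non-negative Factorizations

### A. A disjointness inequality

The next lemma is a variant of Razborov's lemma [14] in the form given by Braun, Fiorini, Pokutta and Steurer [15]. We include a short proof.

Draw $(u,u')\in\{0,1\}^K\times\{0,1\}^K$ as follows. Independently for each coordinate $l$, choose one of the two strings uniformly as its *owner*. The owner receives a fair bit in coordinate $l$, and the other string receives $0$. The two strings then have disjoint supports. Let $(u,u')^l$ be the pair obtained by setting coordinate $l$ to $1$ in both.

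**Lemma 3.** *Let $U(u,u')=\sum_{p=1}^Pf_p(u)f'_p(u')$ with $f_p,f'_p\ge0$. Suppose $U\le B$ on pairs with disjoint supports. Then*
$$\frac1K\sum_l\mathbb E\,U\big((u,u')^l\big)\ge\mathbb E\,U(u,u')-5B\sqrt{2\ln(2P)/K}.$$

*Proof.* Write $U_p=f_pf'_p$. Let $\omega$ be the list of owners, and let $\sigma_l=\pm1$ encode the $l$-th fair bit.

Fix $p$ and $l$, and condition on the owners of the other coordinates. Outside coordinate $l$, the two strings are then independent. Let $A_0,A_1$ be the conditional means of $f_p$ with $u_l$ set to $0,1$, and define $A'_0,A'_1$ likewise. Put
$$\Delta=|A_1-A_0|A'_0+A_0|A'_1-A'_0|.$$
The conditional mean of $U_p(u,u')$ is
$$\tfrac12A_0A'_0+\tfrac14A_1A'_0+\tfrac14A_0A'_1\le A_0A'_0+\Delta/4.$$
That of $U_p((u,u')^l)$ is
$$A_1A'_1\ge\min(A_0,A_1)\min(A'_0,A'_1)\ge A_0A'_0-\Delta.$$
The average of $|\mathbb E[U_p\sigma_l\mid\omega]|$ over the owner of $l$ equals $\Delta/4$. Hence
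$$\mathbb E\,U_p(u,u')-\mathbb E\,U_p\big((u,u')^l\big)\le5\,\mathbb E\,\big|\mathbb E[U_p\sigma_l\mid\omega]\big|.\tag{10}$$

For fixed $\omega$, let $\tau_{pl}$ be the sign of $\mathbb E[U_p\sigma_l\mid\omega]$. Then
$$\sum_{p,l}\big|\mathbb E[U_p\sigma_l\mid\omega]\big|=\mathbb E\Big[\sum_pU_p\sum_l\tau_{pl}\sigma_l\,\Big|\,\omega\Big]\le B\,\mathbb E_\sigma\max_p\Big|\sum_l\tau_{pl}\sigma_l\Big|\le B\sqrt{2K\ln(2P)}.$$
The last step is the standard bound on the maximum of $2P$ sub-Gaussian variables. Summing (10) over $p$ and averaging over $l$ proves the lemma. ∎

### B. Adding disjoint flows

Let $\mathbf Y$ be a real matrix indexed like $\mathbf X$. For an admissible flow $z$, let $\widehat Y(z)$ be the mean of $Y_{mn}$ over the pairs with $z_{mn}=z$.

**Lemma 4.** *Let $\mathbf Y\ge0$ have non-negative rank at most $P$. Let $\zeta_1,\dots,\zeta_K$ be flows with disjoint supports, and let $z$ and all $z+\zeta_l$ be admissible. If $Y_{mn}\le B$ whenever $z_{mn}=z$, then*
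$$\frac1K\sum_l\widehat Y(z+\zeta_l)\ge\widehat Y(z)-5B\sqrt{2\ln(2P)/K}.$$

*Proof.* Associate a row to $u$ and a column to $u'$ as follows. Set $\alpha_e=z(e)$ and $\gamma_e=0$ on all edges. On the support of $\zeta_l$, set $\beta_e=u_l\zeta_l(e)$ and $\delta_e=u'_l$. Elsewhere set $\beta_e=0$ and $\delta_e=0$. The resulting flow is $z+\sum_lu_lu'_l\zeta_l$ modulo $q$.

Independently on each edge, draw uniform $\rho\in\mathbb Z_q$ and $\rho',\rho''\in\mathbb Z_q^R$, and apply Beaver's randomization [16]:
$$(\alpha,\beta)\mapsto(\alpha-\rho\beta-\rho'',\ \beta+\rho'),\qquad(\gamma,\delta)\mapsto(\gamma-\delta\rho'-\rho\rho'+\rho'',\ \delta+\rho).$$
This preserves $\alpha+\gamma+\delta\beta$ and makes $(\beta,\gamma,\delta)$ uniform. The new pair $(m,n)$ is therefore uniform among the pairs with the same flow.

For fixed draws, $m$ depends only on $u$, and $n$ only on $u'$. So $U(u,u')=Y_{mn}$ satisfies the hypotheses of Lemma 3. Averaging its conclusion over the draws gives the result. ∎

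### C. Random flows encoding a Stokes vector

**Lifts.** A walk from $v$ to $v'$ in the cube has a *lift* to $\Gamma_d$. This is the integer scalar flow whose value on each cube edge is the net number of crossings, and whose divergence is $\mathbb 1_{(v,1)}-\mathbb 1_{(v',1)}$. It exists and is unique because the fibres are trees. Lifts add under concatenation and change sign under reversal.

Let $\pi(v,v')$ be the lift of the path that corrects the differing coordinates in increasing order. For each two-dimensional face $Q$ of the cube, let $\partial Q$ be the lift of its boundary, oriented arbitrarily. These flows take values in $\{0,\pm1\}$ and are supported over the cube vertices visited. Each edge lies in the support of at most $d^2$ of the $\partial Q$.

The lift of a closed walk of length at most $3d$ can be written as
$$\sum_Qn_Q\,\partial Q,\qquad n_Q\in\mathbb Z,\quad\sum_Q|n_Q|\le9d^2.\tag{11}$$
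Indeed, exchanging two consecutive steps in different directions changes the lift by some $\pm\partial Q$. At most $9d^2$ exchanges sort the steps by direction. The sorted walk has zero lift, because each direction occurs an even number of times.

**The distributions.** Let $z^0=\sum_Q\xi_Q\,\partial Q$, with the $\xi_Q$ independent and uniform in $\{1,\dots,d^3\}^R$. This flow has zero divergence, and its coordinates are bounded by $d^5$ in absolute value.

Let $\mathcal T=\mathbb H_{\mathcal S}\cap\mathbb Z^4$, an additive semigroup. For $x\in\mathcal T$, let $c^{(1)},\dots,c^{(T)}$ be the list containing each $c_i$ exactly $\langle a_i,x\rangle$ times. These charges sum to zero by Lemma 1(c). For independent uniform cube vertices $v_1,\dots,v_T$ and a cube vertex $o$, put
$$\zeta_x(o)=\sum_{t=1}^Tc^{(t)}\pi(v_t,o).$$
Its divergence is $\sum_tc^{(t)}\mathbb 1_{(v_t,1)}$. Let $\nu_x$ be the law of $z^0+\zeta_x(0)$, with the two terms independent. When the $v_t$ are distinct, $G$ takes the value $\mathcal D_\theta x$ by Lemma 1(b). In all cases $G=O_x(1)$. Hence
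$$\mathbb E_{\nu_x}G=\mathcal D_\theta x+O_x(2^{-d}).\tag{12}$$

**Lemma 5.** *Fix $x,y\in\mathcal T$, let $d$ be large, and put $K=\lfloor2^d/d^3\rfloor$. There are random flows $z\sim\nu_x$ and $\zeta_1,\dots,\zeta_K$ such that:*

- *the $\zeta_l$ have disjoint supports;*
- *the law of each $z+\zeta_l$ is within $O_{x,y}(1/d)$ of $\nu_{x+y}$ in total variation;*
- *the flows $z$ and $z+\zeta_l$ are always admissible, and $G=O_{x,y}(1)$ on them.*

*Proof.* Take $z\sim\nu_x$. Independently, take independent copies $\zeta_l$ of $\zeta_y(o)$, each with its own uniform vertex $o$. Let $c^{(t)}$ and $T$ refer to $y$. Since the charges sum to zero,
$$\zeta_y(o)-\zeta_y(0)=\sum_tc^{(t)}\big[\pi(v_t,o)+\pi(o,0)-\pi(v_t,0)\big].$$
By (11), adding this flow to $z^0$ amounts to shifting $(\xi_Q)_Q$ by an integer vector of $\ell_1$-norm $O_y(d^2)$. Conditionally on all the chosen vertices, this changes the law of $z^0$ by $O_y(d^2/d^3)$ in total variation. The flow $z+\zeta_y(0)$ has law exactly $\nu_{x+y}$, so the second property holds.

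The set of cube vertices visited by the paths of $\zeta_l$ has at most $T(d+1)$ elements, and its law is invariant under translations of the cube. Two independent such sets therefore meet with probability at most $T^2(d+1)^22^{-d}$. Replace by zero every $\zeta_l$ whose set meets another one. The supports become disjoint, and each $\zeta_l$ is changed with probability $O_y(Kd^22^{-d})=O_y(1/d)$. So the second property is preserved.

Finally, all these flows have coordinates bounded by $d^5+O_{x,y}(1)$. Their divergences are bounded and have bounded support. This gives the third property. ∎

## Appendix B. Proof of Theorem 1

### A. From increasing functions to separable maps

**Lemma 6.** *Let $\mathcal B:\mathbb H\to\mathbb H$ be real-linear. Suppose that functions $\varphi_1,\dots,\varphi_F:\mathcal T\to\mathbb R$ satisfy*
$$\varphi_j(x+y)\ge\varphi_j(x),\qquad\sum_j\varphi_j(x)\,a_j=\mathcal Bx\qquad(x,y\in\mathcal T).$$
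*Then $\mathcal B$ is separable.*

*Proof.* Every commutative semigroup has an invariant mean [17]. This is a positive linear functional $\mathfrak m$ on its bounded real functions that is invariant under translations and satisfies $\mathfrak m(1)=1$.

Taking real parts gives $0\le\varphi_j(x+y)-\varphi_j(x)\le\operatorname{Re}\mathcal By$. We can therefore define
$$\chi_j(y)=\mathfrak m\big(x\mapsto\varphi_j(x+y)-\varphi_j(x)\big)\ge0,$$
and then $\sum_j\chi_j(y)a_j=\mathcal By$. Splitting an increment in two and using invariance gives $\chi_j(y+y')=\chi_j(y)+\chi_j(y')$.

Thus $\chi_j$ extends additively to $\mathcal T-\mathcal T=\mathbb Z^4$, and equals $\langle b_j,\cdot\rangle$ for some $b_j\in\mathbb H$. The rays through $\mathcal T$ are dense in $\mathbb H_{\mathcal S}$, so $b_j\in\mathbb H_{\mathcal S}$ by self-duality. Hence $\mathcal B=\sum_j\langle b_j,\cdot\rangle a_j$ is separable. ∎

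### B. The lower bound

Since separable maps form a closed set, we can fix $\theta\in(0,1)$ such that $\mathcal B=\mathcal D_\theta\mathcal A\mathcal D_\theta$ is not separable. Construct $\mathbf X$ by (9) with this $\theta$, and let $K=\lfloor2^d/d^3\rfloor$. The argument is the same in cases (i) and (ii).

**Claim.** *There is $\kappa$ such that, for all sufficiently large $d$, every $\mathbf Z$ with entries in $\mathbb H_{\mathcal S}$ satisfying (6) with $\varepsilon=\kappa^{-2}$ has $\operatorname{rank}_{\rm Q}\mathbf Z>2^{K/d}$.*

Suppose not. Then for every $\kappa$ there are $d\ge\kappa^4$ and a matrix $\mathbf Z$ satisfying (6) with $\varepsilon=\kappa^{-2}$ that has a QNMF $\mathbf W\mathbf H$ with $P\le2^{K/d}$ sources. Apply Lemma 1(a) to each entry of $\mathbf W$. This gives
$$\mathcal D_\theta\mathbf Z=\sum_{j=1}^Fa_j\mathbf Y_j,\tag{13}$$
where each $\mathbf Y_j\ge0$ has non-negative rank at most $P$. Taking real parts gives $\mathbf Y_j\le\operatorname{Re}\mathbf Z$ entrywise. For $x\in\mathcal T$, and $\kappa$ large enough that $\nu_x$ is supported on admissible flows, put
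$$\varphi_j^\kappa(x)=\mathbb E_{\nu_x}\widehat Y_j-\mathbb E_{\nu_0}\widehat Y_j.$$

Fix $x,y\in\mathcal T$ and let $\kappa\to\infty$. Implied constants below do not depend on $\kappa$ or $d$. Consider the entries whose flow occurs in Lemma 5 or lies in the support of $\nu_0$ or $\nu_{x+y}$. On these entries $G_{mn}=O(1)$. By (9),
$$X_{mn}=G_{mn}+\eta_\kappa(0)+O(1/\kappa)=O(\kappa).$$
By (6), it follows that
$$(\mathbf Y_j)_{mn}=O(\kappa),\qquad Z_{mn}=\mathcal AG_{mn}+\eta_\kappa(0)\,\mathcal A(1)+O(1/\kappa).\tag{14}$$

Average (13) under $\nu_x$ and under $\nu_0$, and subtract. The background cancels, and (12) and (14) give
$$\sum_j\varphi_j^\kappa(x)\,a_j=\mathcal Bx+O(1/\kappa).\tag{15}$$

Next apply Lemma 4, with $B=O(\kappa)$, to each realization of the flows in Lemma 5, and take expectations. Since $\ln(2P)/K=O(1/d)$ and $d\ge\kappa^4$, we obtain
$$\varphi_j^\kappa(x+y)\ge\varphi_j^\kappa(x)-O(\kappa/d)-O(\kappa/\sqrt d)\ge\varphi_j^\kappa(x)-O(1/\kappa).\tag{16}$$

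Applied to the pair $(0,x)$, inequality (16) bounds each $\varphi_j^\kappa(x)$ from below. The real part of (15) then bounds it from above. Since $\mathcal T$ is countable, a subsequence converges for all $j$ and all $x\in\mathcal T$. By (15) and (16), the limits satisfy the hypotheses of Lemma 6. So $\mathcal B$ is separable, a contradiction. This proves the claim.

Fix $\kappa$ as in the claim. Given a large $r$, let $d$ be the largest integer with $r_d\le r$ in case (i), or with $r_d\le\sqrt r$ in case (ii). Proposition 4 gives the required properties of $\mathbf X$. Since $r_d=2^dd^{O(1)}$ and $K/d\ge2^{d-1}/d^4$, the exponent $K/d$ is at least $r/(\log r)^C$ in case (i) and $\sqrt r/(\log r)^C$ in case (ii), for a suitable $C$. ∎

## Appendix C. Proof of Proposition 3

The argument is a cone-valued form of Pólya's proof for positive forms; see [18] for the matrix version.

Deleting zero rows and columns and rescaling the others changes neither rank. We may therefore assume that every entry of $\mathbf X$ has real part $1$. Apply Lemma 1 with $\theta\in(\lambda,1)$, and let $S=\sum_ia_i$, a positive real number. On the probability simplex of $\mathbb R^F$, define
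$$\Psi(t)=S\,\mathcal D_{\lambda/\theta}\Big(\sum_it_ig_i\Big)+L'\Big\|\sum_it_ic_i\Big\|_2^2.$$

If $\sum_it_ic_i=0$, then $t_i=\langle a_i,x\rangle/S$ for some $x$ with $\operatorname{Re}x=1$, and $\Psi(t)=\mathcal D_\lambda x$. Lemma 1(a) and self-duality give $\mathcal D_\theta x\in\mathbb H_{\mathcal S}$, so $\Psi(t)$ is interior to $\mathbb H_{\mathcal S}$. At any other $t$, the value $\Psi(t)$ is interior once $L'$ is large. The open sets on which $\Psi$ is interior increase with $L'$. By compactness, one value of $L'$ works on the whole simplex.

On the simplex, write $\Psi(t)=\sum_{i,j}t_it_j\Psi_{ij}$ with $\Psi_{ij}\in\mathbb H$. For a word $I=(i_1,\dots,i_s)$, put
$$b_I=\frac1{s(s-1)}\sum_{l\ne l'}\Psi_{i_li_{l'}}.$$
Then $b_I=\Psi(\hat t)+O(1/s)$ uniformly in $I$, where $\hat t$ lists the letter frequencies of $I$. Hence all $b_I$ lie in $\mathbb H_{\mathcal S}$ for some $s$ depending only on $\lambda$. Taking the expectation over independent letters of law $t$ gives
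$$\Psi(t)=\sum_It_{i_1}\cdots t_{i_s}\,b_I.$$

Now substitute $t_i=\langle a_i,X_{mn}\rangle/S=(\mathbf V_{a_i}\mathbf H)_{mn}/S$ from a polarizer factorization of size $P$, and expand. The result is a QNMF of $\mathcal D_\lambda\mathbf X$ whose activations are the $P^s$ entrywise products of $s$ rows of $\mathbf H$. ∎
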